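\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\rb}{\bar{\rho}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Zs}{\mathcal{Z}}

\begin{document}
\title{A Sharp Error Law for Leader-Follower Density Control Just Below the Feasibility Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how closely diffusing followers can be held to a desired density when the mass of the leaders falls short, by $\delta$, of the feasibility threshold of Maffettone, Boldini, Porfiri and di Bernardo. We use their continuum model on the $d$-dimensional torus, with the exponential repulsive kernel, fixed parameters, and a smooth, positive, non-uniform target. We prove a lower bound on the root-mean-square $\mathcal{L}^2$ error over any time window of given length. It holds for every motion of the leaders, and static leaders attain it up to a constant factor. If the leaders' density at the threshold has only nondegenerate zeros, the least error is $(C_*+o(1))\,\delta^{3(d+2)/4}$ as $\delta\to0$, for static and moving leaders alike. The constant comes from an obstacle problem, which we solve in closed form for $d=1$. Near a zero that is also isotropic, the rescaled leaders of every asymptotically optimal strategy converge weakly to the same pattern. Its core is an empty interval between two point masses if $d=1$, and consists of infinitely many concentric spheres if $d\geq2$.
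\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{teering} many passive agents through a few controlled ones is a recurring task in swarm robotics, crowd management and shepherding \cite{review,lama}. The controlled agents are the costly part of such a system, so a designer needs to know how many are required and what is lost by using fewer.

Maffettone, Boldini, Porfiri and di Bernardo \cite{source} answered the first question for diffusing followers on a circle. They showed that a desired density is a steady state for some arrangement of repulsive leaders exactly when the leaders' mass reaches an explicit threshold $\Mh$. Their controllers all assume that this much mass is available.

Here, we address the second question. A condition on steady states does not settle it, because leaders need not stand still. Moving potentials can sustain currents and density profiles that frozen ones cannot, as the theory of Brownian motors shows \cite{reimann}. A limit on performance must therefore cover all motions of the leaders, however fast and whatever feedback generates them. We derive such a limit and identify the leaders' configurations that reach it.

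\subsection{Related work and main contributions}

The closest work is \cite{source}. It gives the threshold in closed form for $d=1$, a numerical feasibility test for $d=2,3$, and no performance estimate for infeasible targets. Subsequent work has treated shepherding \cite{dilorenzo}, plasticity and heterogeneous populations; see the survey \cite{review}. Scaling laws for the number of herders in an agent-based model are reported in \cite{lama}. Mean-field optimal control provides existence of optimal strategies and limits of particle systems \cite{fornasier,almi,albi}. We know of no earlier result that determines the least error near the feasibility threshold.

Several of our tools are borrowed. Bounding a time average with an auxiliary functional is standard in economic predictive control and in dynamics \cite{angeli,tobasco}. For $d=1$, our dual problem is akin to the characterization of least-squares convex regression \cite{groeneboom}. We obtain compact support by an energy method of the kind used by Bernis \cite{bernis}. The accumulating spheres are a spatial analogue of the accumulating contact times that Robbins found for third-order state constraints \cite{robbins}.

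For the exponential repulsive kernel and a fixed smooth, positive, non-uniform target, our contributions are as follows, where $\delta$ is the mass deficit.
($i$) For every mass below the threshold, we determine the least error over all strategies up to a constant factor. It lies between $c\,\delta^{3(d+2)/4}$ and $C\delta$ (Theorem~\ref{th:bounds}).
($ii$) As $\delta\to0$, motion and feedback do not improve even the leading constant, provided the leaders' density at the threshold vanishes on no open set (Theorem~\ref{th:bounds}).
($iii$) When the zeros of that density are nondegenerate, the exponent $3(d+2)/4$ is exact and we identify the constant (Theorem~\ref{th:law}). Accepting a small error $\varepsilon$ then saves a leaders' mass of order $\varepsilon^{4/9}$ for $d=1$ and $\varepsilon^{1/3}$ for $d=2$, and no more.
($iv$) In the same case, all asymptotically optimal strategies have the same scaling limit near each zero (Theorem~\ref{th:rigid}). At an isotropic zero, it has two point masses if $d=1$ and charges infinitely many spheres if $d\ge2$ (Theorems~\ref{th:1d} and~\ref{th:rings}).

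\section{Mathematical preliminaries}

\begin{defn}[Domain and notation]
Let $d\geq1$, $\Omega:=(\R/2\pi\mathbb{Z})^d$, $|\Omega|=(2\pi)^d$, and
\begin{align}
m:=d+1 .
\end{align}
We write $\Vert\cdot\Vert_p$ for the $\mathcal{L}^p(\Omega)$ norm, $\langle\cdot,\cdot\rangle$ for the $\mathcal{L}^2(\Omega)$ product, and $\Pi$ for the operator that subtracts the mean. The set of nonnegative measures on $\Omega$ with mass $M$ is $\mathcal{M}_M$, and $\Ball_r:=\{y\in\R^d:|y|<r\}$.
\end{defn}

We denote by $\nabla^i\psi$ the full tensor of derivatives of order $i$ and by $|\nabla|^i$ the Fourier multiplier $|k|^i$, so that $\Vert\nabla^i\psi\Vert_2=\Vert|\nabla|^i\psi\Vert_2$. Since $m>d/2$, functions in the Sobolev space $H^m$ are continuous.

\begin{lemma}[Nash's splitting \cite{nash}]\label{lem:nash}
For $\psi\in H^m(\Omega)$ and $N\geq1$,
\begin{align}
\Vert\psi\Vert_2^2\leq C(d)\,N^d\Vert\psi\Vert_1^2+N^{-2m}\Vert\nabla^m\psi\Vert_2^2 .
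\end{align}
\end{lemma}
The two terms bound the Fourier modes with $|k|\le N$ and $|k|>N$, respectively.

\begin{lemma}[Interpolation on a ball \cite{nirenberg}]\label{lem:ball}
If $\Ball\subset\R^d$ is a ball of radius $\tau$, $\Psi\in H^m(\Ball)$ and $0\le i\le m$, then
\begin{multline}
\tau^{2i-2m}\int_{\Ball}|\nabla^i\Psi|^2\\
\leq C(d)\left[\int_{\Ball}|\nabla^m\Psi|^2+\tau^{-2m-d}\Big(\int_{\Ball}|\Psi|\Big)^2\right].
\end{multline}
\end{lemma}

\begin{lemma}[Transform of the exponential {\cite[Ch.~I]{stein}}]\label{lem:ft}
For $L>0$ and $c_d:=2^d\pi^{(d-1)/2}\,\Gamma(m/2)$,
\begin{align}
\int_{\R^d}L\exp\Big(-\frac{|x|}{L}-\mathrm{i}k\cdot x\Big)\dd x=\frac{c_d}{(L^{-2}+|k|^2)^{m/2}} .
\end{align}
\end{lemma}

\section{Model}

In the model of \cite{source}, the densities $\rho^L$ of the leaders and $\rho$ of the followers obey
\begin{subequations}
\begin{align}
\partial_t\rho^L+\nabla\cdot(\rho^L\mathbf{u})&=0,\label{eq:leaders}\\
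\partial_t\rho+\nabla\cdot(\rho\,\mathbf{v})&=D\Delta\rho,\qquad \mathbf{v}=\mathbf{f}*\rho^L,\label{eq:followers}
\end{align}
\end{subequations}
where $\mathbf{u}$ is the control and $D>0$. We take $\mathbf{f}$ to be the periodization of $(x/|x|)\exp(-|x|/L)$. This is the kernel of \cite{source} for $d=1$, and its radial version for $d\geq2$. Equivalently,
\begin{align}
\mathbf{f}=-\nabla G,\qquad G(x)=L\sum_{n\in\mathbb{Z}^d}\exp\Big(-\frac{|x+2\pi n|}{L}\Big).
\end{align}

To cover every controller, we retain from \eqref{eq:leaders} only nonnegativity and conservation of mass.

\begin{defn}[Strategy]
A strategy of mass $M$ is a weakly measurable map $t\mapsto\mu_t\in\mathcal{M}_M$. It acts in \eqref{eq:followers} through $\mathbf{v}=-\nabla(G*\mu_t)$.
\end{defn}

Such a field satisfies $|\mathbf{v}|\leq M\Vert\mathbf{f}\Vert_\infty$. Hence, for any initial probability density in $\mathcal{L}^2(\Omega)$, equation \eqref{eq:followers} has a unique weak solution in $C([0,T];\mathcal{L}^2)\cap\mathcal{L}^2(0,T;H^1)$ for all $T$ \cite[Sec.~7.1]{evans}. This solution remains a probability density.

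\begin{rem}
Strategies include finitely many point leaders, unbounded speeds, and the closed-loop trajectories of any feedback law that keeps $\rho^L$ nonnegative. We give the followers unit mass, whereas \cite{source} gives them mass $1-M$ and so requires $M<1$. As \eqref{eq:followers} is linear in $\rho$, errors in that convention are ours multiplied by $1-M$.
\end{rem}

\section{Problem statement}

Throughout, the target $\rb\in C^\infty(\Omega)$ is a fixed, positive, non-constant probability density, and $e:=\rb-\rho$ is the error. A static configuration $\mu\in\mathcal{M}_M$ has the steady state
\begin{align}
\rho_\mu:=\frac{\exp(-G*\mu/D)}{\int_\Omega\exp(-G*\mu/D)\dd x}.
\end{align}
For $T>0$, let $\Vert e\Vert_T:=\big(T^{-1}\int_0^T\Vert e(t)\Vert_2^2\dd t\big)^{1/2}$. We wish to evaluate
\begin{subequations}
\begin{align}
E_{\mathrm{st}}(M)&:=\inf_{\mu\in\mathcal{M}_M}\Vert\rb-\rho_\mu\Vert_2,\\
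E_\infty(M)&:=\inf_{(\mu_t)}\ \limsup_{t\to\infty}\Vert e(t)\Vert_2,\\
E_T(M)&:=\inf_{(\mu_t),\,\rho(0)}\Vert e\Vert_T ,
\end{align}
\end{subequations}
where $(\mu_t)$ ranges over strategies of mass $M$. In $E_\infty$, the initial density is arbitrary but given. In $E_T$, the designer may also choose it, for instance equal to $\rb$. A lower bound on $E_T$ thus applies to every window of length $T$ of every trajectory.

Positive constants $c,C$ may change from line to line. They may depend on $d,D,L,\rb$ and $T$, but not on $M$ or on the trajectory.

\section{Feasibility analysis}

\subsection{The threshold}

We first recall that each $\rho_\mu$ is globally attractive. The argument is the standard weighted $\mathcal{L}^2$ estimate \cite{arnold}.

\begin{prop}[Convergence]\label{prop:conv}
Let $\mu,\mu_0\in\mathcal{M}_M$, $K_L>0$ and $\mu_t=\mu+(\mu_0-\mu)\exp(-K_Lt)$. Then $\Vert\rho(t)-\rho_\mu\Vert_2\to0$ for every initial density.
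\end{prop}
\begin{proof}
The function $\rho_\mu$ is Lipschitz and positive. Set $g=\rho/\rho_\mu$, $z=\int\rho_\mu(g-1)^2$ and $\mathbf{w}=-\nabla G*(\mu_t-\mu)$. By the Young and Poincar\'e inequalities,
\begin{align*}
\dot z&=-2D\int\rho_\mu|\nabla g|^2+2\int\rho_\mu\, g\,\mathbf{w}\cdot\nabla g\\
&\leq-\lambda z+D^{-1}\Vert\mathbf{w}\Vert_\infty^2(1+z)
\end{align*}
for some $\lambda>0$. Since $\Vert\mathbf{w}\Vert_\infty$ decays exponentially, $z\to0$.
\end{proof}

Taking $\mu_0=\mu$, and restricting trajectories to late time windows, we obtain
\begin{align}\label{eq:order}
E_T(M)\leq E_\infty(M)\leq E_{\mathrm{st}}(M).
\end{align}

\begin{rem}\label{rem:ff}
For smooth positive $\mu_0$ and $\mu$, the strategy in Proposition~\ref{prop:conv} is the one generated by the feed-forward scheme of \cite{source} with reference $\mu$. Smoothing any $\mu\in\mathcal{M}_M$ with a narrow heat kernel makes it smooth and positive, and changes $G*\mu$ uniformly little. That scheme therefore comes arbitrarily close to $E_{\mathrm{st}}$, once its reference is chosen correctly.
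\end{rem}

Let $A$ be the Fourier multiplier on $\Omega$ that annihilates constants and has symbol
\begin{align}
\gamma\,(L^{-2}+|k|^2)^{m/2}\quad(k\neq0),\qquad\gamma:=D|\Omega|/c_d .
\end{align}
Define
\begin{align}
h:=A\log\rb,\qquad\Mh:=\max_\Omega h,\qquad\Zs:=\{h=\Mh\}.
\end{align}
The function $h$ is smooth and non-constant and has zero mean, so $\Mh>0$. By Lemma~\ref{lem:ft}, every $\mu\in\mathcal{M}_M$ satisfies
\begin{align}
A(G*\mu)&=D\,(|\Omega|\mu-M),\label{eq:AG}\\
A\log(\rho_\mu/\rb)&=M-h-|\Omega|\mu.\label{eq:Alog}
\end{align}
Thus $\rho_\mu=\rb$ exactly when $\mu=(M-h)/|\Omega|$, and this is nonnegative exactly when $M\geq\Mh$. For $d=1$, we have $\gamma=\pi D$, and $h$ and $\Mh$ are those of \cite[Thm.~1]{source}. The set $\Zs$ is where the leaders' density vanishes when $M=\Mh$.

From now on, we assume
\begin{align}
0<M<\Mh,\qquad\delta:=\Mh-M .
\end{align}

\subsection{A measure of infeasibility}

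For small errors, $\log(\rho_\mu/\rb)$ is close to $-e/\rb$. Relation \eqref{eq:Alog} then suggests minimizing $\Vert e\Vert_2$ subject to $\int e=0$ and $A(e/\rb)\geq h-M$. We work with the dual of this problem, which involves the operator
\begin{align}
B\psi:=\Pi\big(\rb^{-1}A\psi\big).
\end{align}

\begin{lemma}[Operator estimates]\label{lem:B}
For $\psi,\phi\in H^m(\Omega)$,
\begin{align}\label{eq:Bnorm}
c\Vert\Pi\psi\Vert_{H^m}\leq\Vert B\psi\Vert_2\leq C\Vert\nabla^m\psi\Vert_2,
\end{align}
\begin{multline}\label{eq:freeze}
\Big|\langle B\psi,B\phi\rangle-\gamma^2\int_\Omega\rb^{-2}\,\nabla^m\psi\cdot\nabla^m\phi\Big|\\
\leq C\big(\Vert\nabla^m\psi\Vert_2\Vert\nabla^{m-1}\phi\Vert_2+\Vert\nabla^{m-1}\psi\Vert_2\Vert\nabla^m\phi\Vert_2\big).
\end{multline}
Moreover, the zero-mean solution $p$ of
\begin{align}\label{eq:p}
\nabla\cdot(\rb\,\nabla p)=A\psi
\end{align}
belongs to $H^2(\Omega)$, and $\Vert p\Vert_{H^1}\leq C\Vert\nabla^{m-1}\psi\Vert_2$.
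\end{lemma}
The proof is in Appendix~\ref{app:B}. On the cone $\mathcal{K}:=\{\psi\in H^m(\Omega):\psi\geq0\}$, consider
\begin{align}
F_M(\psi):=2\int_\Omega(h-M)\psi-\Vert B\psi\Vert_2^2 .
\end{align}

\begin{prop}[Dual problem]\label{prop:dual}
The functional $F_M$ has a maximizer $\psi_M\in\mathcal{K}$. The number $J=J(M):=\Vert B\psi_M\Vert_2$ satisfies
\begin{gather}
J^2=\max_{\mathcal{K}}F_M=\int_\Omega(h-M)\psi_M,\label{eq:J}\\
c\,\delta^{3(d+2)/4}\leq J\leq C\delta.\label{eq:Jrange}
\end{gather}
Furthermore, there is $\mu^M\in\mathcal{M}_M$ such that, for all smooth $\phi$,
\begin{align}\label{eq:muM}
|\Omega|\int_\Omega\phi\dd\mu^M=\langle B\psi_M,B\phi\rangle+\int_\Omega(M-h)\phi .
\end{align}
\end{prop}
\begin{proof}
Since $h$ has zero mean, \eqref{eq:Bnorm} gives, on $\mathcal{K}$,
\[
F_M(\psi)\leq C\Vert\Pi\psi\Vert_2-2M\Vert\psi\Vert_1-c\Vert\Pi\psi\Vert_{H^m}^2 .
\]
So $-F_M$ is convex, continuous and coercive on $\mathcal{K}$, and a maximizer exists. Varying it by scalar multiples yields \eqref{eq:J}. Adding small multiples of $\phi\in\mathcal{K}$ yields
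\begin{align}\label{eq:VI}
\int_\Omega(h-M)\phi\leq\langle B\psi_M,B\phi\rangle\leq J\Vert B\phi\Vert_2 .
\end{align}
Hence \eqref{eq:muM} defines a nonnegative distribution, that is, a measure. The choice $\phi=1$ shows that its mass is $M$.

As $h$ is smooth, $h-M\geq\delta/2$ on a ball of radius $\ell=c\sqrt\delta\le1$ around a point of $\Zs$. Let $\phi$ be a fixed nonnegative bump rescaled to this ball. Then \eqref{eq:VI} and \eqref{eq:Bnorm} give $c\,\delta\ell^d\leq J\ell^{d/2-m}$, which is the lower bound in \eqref{eq:Jrange}. For the upper bound, note that $h-M\leq(\delta/\Mh)h$. Therefore $J^2\leq(\delta/\Mh)\langle h,\Pi\psi_M\rangle\leq C\delta J$.
\end{proof}

\section{Performance limits for arbitrary strategies}

\subsection{A balance law}

The next lemma holds along every trajectory and involves no linearization. Its remainder, which contains all the effects of the leaders' motion, carries one derivative of $\psi$ fewer than $B\psi$ does.

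\begin{lemma}[Balance law]\label{lem:balance}
For every strategy of mass $M$, initial density, $\psi\in H^m(\Omega)$ and $\theta\in C_c^\infty(0,T)$,
\begin{multline}\label{eq:balance}
\left|\int_0^T\!\theta\left[\int_\Omega(h-M)\psi+|\Omega|\!\int_\Omega\psi\dd\mu_t-\langle e,B\psi\rangle\right]\mathrm{d}t\right|\\
\leq C\,\Vert\theta\Vert_{H^1(0,T)}\Vert\nabla^{m-1}\psi\Vert_2\,\Vert e\Vert_T .
\end{multline}
\end{lemma}
\begin{proof}
Let $p$ solve \eqref{eq:p}. Testing \eqref{eq:followers} with $p$, we find
\[
-\frac{\mathrm{d}}{\mathrm{d}t}\langle e,p\rangle=\int_\Omega(\rb-e)(D\Delta p+\mathbf{v}\cdot\nabla p).
\]
By \eqref{eq:p} and \eqref{eq:AG}, the term with $\rb$ equals
\begin{multline*}
-\int_\Omega\rb\,\nabla p\cdot\nabla(D\log\rb+G*\mu_t)\\
=\langle A\psi,D\log\rb+G*\mu_t\rangle\\
=D\int_\Omega(h-M)\psi+D|\Omega|\int_\Omega\psi\dd\mu_t .
\end{multline*}
In the term with $e$, we substitute $\Delta p=\rb^{-1}A\psi-\nabla\log\rb\cdot\nabla p$. Since $e$ has zero mean, $\langle e,\rb^{-1}A\psi\rangle=\langle e,B\psi\rangle$. The square bracket in \eqref{eq:balance} is therefore equal to
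\[
-\frac1D\frac{\mathrm{d}}{\mathrm{d}t}\langle e,p\rangle+\frac1D\int_\Omega e\,(\mathbf{v}-D\nabla\log\rb)\cdot\nabla p .
\]
Multiply by $\theta$ and integrate the first term by parts in time. The claim follows from the Cauchy--Schwarz inequality, the bound $|\mathbf{v}|\leq\Mh\Vert\mathbf{f}\Vert_\infty$, and the estimate of $\Vert p\Vert_{H^1}$ in Lemma~\ref{lem:B}.
\end{proof}

\subsection{Matching bounds}

\begin{theorem}[Least error below the threshold]\label{th:bounds}
Fix $T>0$. For all $0<M<\Mh$,
\begin{align}\label{eq:twosided}
c\,J(M)\leq E_T(M)\leq E_\infty(M)\leq E_{\mathrm{st}}(M)\leq C\,J(M).
\end{align}
In particular, every trajectory has $\Vert e\Vert_T\geq c\,\delta^{3(d+2)/4}$. If $\Zs$ has empty interior, then $E_T$, $E_\infty$ and $E_{\mathrm{st}}$ all equal $(1+o(1))J(M)$ as $\delta\to0$, and so does $\Vert\rb-\rho_{\mu^M}\Vert_2$.
\end{theorem}
\begin{proof}
In view of \eqref{eq:order}, it suffices to bound $\Vert\rb-\rho_{\mu^M}\Vert_2$ from above and $E_T$ from below.

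\emph{Upper bound.} Set $\xi=-\rb^{-1}B\psi_M$, so that $\int\rb\,\xi=0$ and $\Vert\xi\Vert_2\leq CJ$. Equation \eqref{eq:muM} reads $|\Omega|\mu^M=M-h-A\xi$. By \eqref{eq:Alog}, $\xi$ differs from $\log(\rho_{\mu^M}/\rb)$ by a constant, and so
\[
\rho_{\mu^M}=\frac{\rb\exp(\xi)}{\int_\Omega\rb\exp(\xi)}.
\]
It also follows that $\xi$ is Lipschitz uniformly in $M$, because $G*\mu^M$ is. As $\xi$ vanishes somewhere, $\Vert\xi\Vert_\infty\leq C$. As $\Vert\xi\Vert_2\leq C\delta$, the Lipschitz bound further gives $\Vert\xi\Vert_\infty\to0$ when $\delta\to0$. Now $|\exp(\xi)-1-\xi|\leq C\xi^2$, and $1\le\int\rb\exp(\xi)\leq1+C\Vert\xi\Vert_2^2$. Consequently,
\[
\Vert\rb-\rho_{\mu^M}-B\psi_M\Vert_2\leq C\Vert\xi\Vert_\infty J .
\]
The error of $\mu^M$ is thus at most $CJ$, and it is $(1+o(1))J$ as $\delta\to0$.

\emph{Lower bound.} Let $\eta_M:=\Vert\nabla^{m-1}\psi_M\Vert_2/J$, which is at most $C$ by \eqref{eq:Bnorm}. Apply Lemma~\ref{lem:balance} with $\psi=\psi_M$ and $\theta\geq0$. Using \eqref{eq:J} and $\int\psi_M\dd\mu_t\geq0$, we get
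\begin{multline}\label{eq:key}
J^2\int_0^T\theta\dd t\leq\int_0^T\theta\,\langle e,B\psi_M\rangle\dd t\\
+C\eta_M\Vert\theta\Vert_{H^1(0,T)}J\,\Vert e\Vert_T .
\end{multline}
The Cauchy--Schwarz inequality then yields
\begin{align}\label{eq:ratio}
\frac{E_T}{J}\geq\frac{\int_0^T\theta\dd t}{\sqrt T\,\Vert\theta\Vert_{\mathcal{L}^2(0,T)}+C\eta_M\Vert\theta\Vert_{H^1(0,T)}} .
\end{align}
Any fixed $\theta\not\equiv0$ completes the proof of \eqref{eq:twosided}.

Finally, let $\Zs$ have empty interior. We claim that $\eta_M\to0$. Put $\phi_M=\psi_M/J$. Then $\Pi\phi_M$ is bounded in $H^m$, and \eqref{eq:J} gives $M\int\phi_M\leq\langle h,\Pi\phi_M\rangle\leq C$. So $\phi_M$ is bounded in $H^m$ as $\delta\to0$, and is relatively compact in $H^{m-1}$. Every limit point $\phi$ lies in $\mathcal{K}$ and satisfies $\int(h-\Mh)\phi\geq0$. It must vanish outside $\Zs$, hence everywhere by continuity. This proves the claim. In \eqref{eq:ratio}, we let first $\delta\to0$ and then $\theta\to1$ in $\mathcal{L}^2(0,T)$, obtaining $\liminf E_T/J\geq1$.
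\end{proof}

\begin{rem}
The set $\Zs$ has empty interior whenever $\rb$ is real analytic, since $h$ is then analytic too. The hypothesis cannot be dropped. If $\Zs$ contains a ball, \eqref{eq:VI} gives $J\geq c\,\delta$. Start from $\rho(0)=\rb$ with the static leaders $(M/\Mh)(\Mh-h)/|\Omega|$. The error then solves \eqref{eq:followers} with zero initial value and the source term $-(\delta/\Mh)D\Delta\rb$, so $\Vert e(t)\Vert_2\leq C\delta t$ for $t\le1$. Hence $E_T\leq J/2$ for a sufficiently small fixed $T$.
\end{rem}

\section{The critical law}

We call the target \emph{nondegenerate} if the Hessian of $h$ is negative definite at every point of $\Zs$. In this case, $\Zs=\{x_1,\dots,x_n\}$ is finite and
\begin{align}
h(x_j+x)=\Mh-Q_j(x)+O(|x|^3),
\end{align}
with positive definite quadratic forms $Q_j$. For any such form $Q$, define
\begin{subequations}
\begin{gather}
\mathcal{X}:=\Big\{\Psi\in H^m(\R^d):\Psi\geq0,\ \int(1+|y|^2)\Psi<\infty\Big\},\\
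\mathcal{F}_Q(\Psi):=\int_{\R^d}\big[2(1-Q)\Psi-|\nabla^m\Psi|^2\big]\dd y,\\
\Lambda(Q):=\sup_{\mathcal{X}}\mathcal{F}_Q .
\end{gather}
\end{subequations}
This is an obstacle problem for $(-\Delta)^{d+1}$. It is local in every dimension, although $A$ is not a differential operator when $d$ is even.

\begin{theorem}[Critical law]\label{th:law}
For each positive definite $Q$, the functional $\mathcal{F}_Q$ has a unique maximizer $\Psi_Q\in\mathcal{X}$, and $0<\Lambda(Q)<\infty$. If the target is nondegenerate and $T>0$ is fixed, then, as $\delta\to0$, each of $E_T$, $E_\infty$ and $E_{\mathrm{st}}$ equals
\begin{align}\label{eq:law}
(C_*+o(1))\,\delta^{3(d+2)/4},\quad C_*^2=\frac1{\gamma^2}\sum_{j=1}^n\rb(x_j)^2\Lambda(Q_j).
\end{align}
\end{theorem}
\begin{proof}
By Theorem~\ref{th:bounds}, it suffices to prove \eqref{eq:law} for $J$. Set
\[
\ell=\sqrt\delta,\quad s=\delta\ell^{m+d/2}=\delta^{3(d+2)/4},\quad b_j=\rb(x_j)^2/\gamma^2,
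\]
and let $\zeta(x)$ be the distance from $x$ to $\Zs$. Nondegeneracy gives $\Mh-h\geq c\,\zeta^2$ on $\Omega$.

\emph{Step 1: a priori bounds.} Identity \eqref{eq:J} can be written as
\begin{align}\label{eq:conc}
J^2+\int_\Omega(\Mh-h)\psi_M=\delta\Vert\psi_M\Vert_1 .
\end{align}
Thus $\int\zeta^2\psi_M\leq C\ell^2\Vert\psi_M\Vert_1$. At least half of the integral of $\psi_M$ then comes from a set $\{\zeta\leq C\ell\}$, and so $\Vert\psi_M\Vert_1\leq C\ell^{d/2}\Vert\psi_M\Vert_2$. For small $\delta$, apply Lemma~\ref{lem:nash} with $N=c/\ell$, where $c$ is small enough for the first term on the right to be absorbed. With \eqref{eq:Bnorm}, this gives $\Vert\psi_M\Vert_2\leq C\ell^mJ$. Returning to \eqref{eq:conc}, we find $J\leq Cs$. By interpolation,
\begin{subequations}\label{eq:apriori}
\begin{gather}
\Vert\nabla^i\psi_M\Vert_2\leq C\ell^{m-i}s\qquad(0\leq i\leq m),\\
\int_\Omega(1+\zeta^2/\ell^2)\,\psi_M\leq C\ell^{m+d/2}s .
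\end{gather}
\end{subequations}

\emph{Step 2: upper estimate.} For $|y|<c/\ell$, define
\begin{align}
\Psi_{\delta,j}(y):=\frac{\psi_M(x_j+\ell y)}{b_j\,\delta\,\ell^{2m}} .
\end{align}
By \eqref{eq:apriori}, the $H^m$ norms of these functions and the integrals $\int(1+|y|^2)\Psi_{\delta,j}$ are bounded. Any sequence $\delta\to0$ thus has a subsequence along which $\Psi_{\delta,j}\to\Psi_j\in\mathcal{X}$, weakly in $H^m$ on every ball. For large fixed $R$, we have $h-M\leq0$ on $\{\zeta\geq R\ell\}$. Hence \eqref{eq:freeze} and \eqref{eq:apriori} give
\[
J^2\leq\int_{\{\zeta<R\ell\}}\Big[2(h-M)\psi_M-\frac{\gamma^2}{\rb^{2}}|\nabla^m\psi_M|^2\Big]+C\ell s^2 .
\]
At $x=x_j+\ell y$, we have $(h-M)/\delta\to1-Q_j(y)$ and $\gamma^2\rb^{-2}\to1/b_j$, uniformly for $y\in\Ball_R$. We change variables, use weak lower semicontinuity, and then let $R\to\infty$. Along the subsequence,
\begin{align}\label{eq:limsup}
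\limsup J^2/s^2\leq\sum_jb_j\,\mathcal{F}_{Q_j}(\Psi_j).
\end{align}

\emph{Step 3: lower estimate.} Given compactly supported $\Phi_j\in\mathcal{X}$, set $\phi(x)=\sum_jb_j\delta\ell^{2m}\Phi_j((x-x_j)/\ell)$. Since $J^2\geq F_M(\phi)$, estimate \eqref{eq:freeze} and the same change of variables yield
\begin{align}\label{eq:liminf}
\liminf J^2/s^2\geq\sum_jb_j\,\mathcal{F}_{Q_j}(\Phi_j).
\end{align}
Smooth cutoffs at large radii extend \eqref{eq:liminf} to all $\Phi_j\in\mathcal{X}$.

Comparing \eqref{eq:limsup} with \eqref{eq:liminf}, we see that each $\Psi_j$ maximizes $\mathcal{F}_{Q_j}$ and that $J/s\to C_*$. The functional $\mathcal{F}_{Q_j}$ is strictly concave on $\mathcal{X}$, so the maximizer is unique and all these limits hold without passing to subsequences. A small bump supported in $\{Q_j<1\}$ shows that $\Lambda(Q_j)>0$. Lastly, every smooth non-constant function with zero mean is the function $h$ of some target. Every positive definite $Q$ therefore occurs as some $Q_j$, which proves the first assertion in general.
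\end{proof}

\begin{rem}
For nondegenerate targets, two obvious ways of adapting the reference of \cite{source} lose a power of $\delta$. Scaling the threshold density by $M/\Mh$ gives $\rho_\mu\propto\rb^{M/\Mh}$, with an error of order $\delta$. Discarding the negative part and renormalizing gives $|\Omega|\mu=(1-a)(M-h)_+$, with $a$ of order $\delta^{(d+2)/2}$. Testing \eqref{eq:Alog} with a fixed bump supported away from $\Zs$ shows that this error is at least $c\,\delta^{(d+2)/2}$. The optimal order is the $3/2$ power of the latter.
\end{rem}

The first variation of $\mathcal{F}_Q$ shows that
\begin{align}\label{eq:nu}
\nu_Q:=(-\Delta)^m\Psi_Q+Q-1
\end{align}
is a nonnegative Radon measure on $\R^d$ that vanishes on the open set $\{\Psi_Q>0\}$. It describes where the leaders have to be.

\begin{theorem}[Rigidity of optimal strategies]\label{th:rigid}
Let the target be nondegenerate and fix $T>0$. For each $\delta$, take a strategy of mass $\Mh-\delta$ and an initial density such that $\Vert e\Vert_T\leq(1+o(1))E_T$ as $\delta\to0$. Then, for each $j$ and all $\Phi\in C_c^\infty(\R^d)$ and $\theta\in C_c^\infty(0,T)$,
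\begin{multline}
\frac{|\Omega|}{\delta^{1+d/2}}\int_0^T\theta(t)\int_\Omega\Phi\Big(\frac{x-x_j}{\sqrt\delta}\Big)\dd\mu_t(x)\dd t\\
\longrightarrow\int_0^T\theta\dd t\int_{\R^d}\Phi\dd\nu_{Q_j}.
\end{multline}
\end{theorem}
\begin{proof}
We keep the notation of the two preceding proofs. Divide \eqref{eq:key} by $J^2$, let $\delta\to0$, and then let the weight in \eqref{eq:key} tend to $1$ in $\mathcal{L}^2(0,T)$. Since $\eta_M\to0$ and $\Vert e\Vert_T\leq(1+o(1))J$, we obtain
\[
\frac1T\int_0^T\langle e,B\psi_M\rangle\dd t\geq(1-o(1))J^2 .
\]
Expanding the square gives $\Vert e-B\psi_M\Vert_T=o(s)$.

Now let $\phi(x)=\Phi((x-x_j)/\ell)$. Then $s\Vert B\phi\Vert_2\leq C\delta\ell^d$ and $s\Vert\nabla^{m-1}\phi\Vert_2\leq C\delta\ell^{d+1}$, with $C$ depending on $\Phi$. Lemma~\ref{lem:balance} with $\psi=\phi$ yields
\begin{multline*}
|\Omega|\int_0^T\theta\int_\Omega\phi\dd\mu_t\dd t\\
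=\Big[\int_\Omega(M-h)\phi+\langle B\psi_M,B\phi\rangle\Big]\int_0^T\theta\dd t+o(\delta\ell^d).
\end{multline*}
By \eqref{eq:freeze} and the weak convergence of $\Psi_{\delta,j}$, the square bracket divided by $\delta\ell^d$ tends to
\[
\int\big[(Q_j-1)\Phi+\nabla^m\Psi_{Q_j}\cdot\nabla^m\Phi\big]=\int\Phi\dd\nu_{Q_j}.\qedhere
\]
\end{proof}

\section{Spatial organization of the leaders}

We now determine the structure of $\nu_Q$ in the isotropic case $Q=q|y|^2$, which is the only case when $d=1$. Write $\Psi$, $\nu$ and $\Lambda_d$ for the objects associated with $q=1$. The substitution $\Psi_Q(y)=q^{-m}\Psi(\sqrt q\,y)$ shows that $\nu_Q$ is a dilation of $\nu$ and that
\begin{align}\label{eq:scaling}
\Lambda(q|y|^2)=q^{-(3d+2)/2}\Lambda_d .
\end{align}
We denote by $\sigma_r$ the uniform probability measure on $\{|y|=r\}$. It is a single point mass if $r=0$, and a pair of point masses if $d=1$ and $r>0$.

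\subsection{One dimension}

\begin{theorem}[Two point masses]\label{th:1d}
For $d=1$,
\begin{gather}
\Psi(y)=\frac{(5-y^2)_+^3}{360},\qquad\Lambda_1=\frac{80\sqrt5}{567},\\
\nu=\frac{4\sqrt5}{3}\,\sigma_{\sqrt5}+(y^2-1)\mathbf{1}_{\{|y|>\sqrt5\}}\dd y .
\end{gather}
\end{theorem}
\begin{proof}
The stated function is $C^2$. On $|y|<\sqrt5$, it satisfies $\Psi'''=y-y^3/3$ and $\Psi''''=1-y^2$. At each of $\pm\sqrt5$, the function $\Psi'''$ jumps upward by $2\sqrt5/3$. Hence $\Psi''''+y^2-1$ is the stated measure, and $\int\Psi\dd\nu=0$. By concavity, every $\Phi\in\mathcal{X}$ satisfies
\[
\mathcal{F}_Q(\Phi)\leq\mathcal{F}_Q(\Psi)-2\int(\Phi-\Psi)\dd\nu\leq\mathcal{F}_Q(\Psi).
\]
So $\Psi$ is the maximizer, and
\[
\Lambda_1=\int(1-y^2)\Psi=\frac{125\sqrt5}{360}\int_{-1}^1(1-5z^2)(1-z^2)^3\dd z .
\]
The last integral equals $128/315$.
\end{proof}

\subsection{Higher dimensions}

Theorem~\ref{th:1d} might suggest an empty ball bounded by one sphere of leaders. In fact, no finite number of spheres suffices.

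\begin{theorem}[Infinitely many spheres]\label{th:rings}
For $d\geq2$, there are $R\in(1,\infty)$, radii $0\leq r_1<r_2<\cdots$ converging to $R$, and masses $\omega_i>0$ such that
\begin{align}
\nu=\sum_{i=1}^\infty\omega_i\,\sigma_{r_i}+(|y|^2-1)\mathbf{1}_{\{|y|>R\}}\dd y .
\end{align}
\end{theorem}
\begin{proof}
By uniqueness, $\Psi$ and $\nu$ are radial. In Appendix~\ref{app:support}, we show that $\Psi$ has compact support. Let $R$ be the largest value of $|y|$ on that support. By \eqref{eq:nu}, $\nu$ has density $|y|^2-1$ on $\{|y|>R\}$.

\emph{Step 1: radial equations.} The distribution $\Delta^m\Psi$ is a finite measure with compact support. For $j<m$, $\Delta^j\Psi$ is the Newtonian potential of $\Delta^{j+1}\Psi$, so it is an integrable radial function. For $0\leq j<m$ and $r>0$, let $U_{2j}(r)$ be the radial profile of $\Delta^j\Psi$, and let $U_{2j+1}(r):=(\Delta^{j+1}\Psi)(\Ball_r)$. With $S(r)$ the area of $\partial\Ball_r$, Gauss's law gives
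\begin{align}\label{eq:chain}
U_{2j}'=U_{2j+1}/S,\qquad U_{2j-1}'=S\,U_{2j}\quad(j\geq1).
\end{align}
Here, the first relation also holds for $j=0$. The function $U_{2m-2}$ is locally Lipschitz and its equation holds almost everywhere. The other equations hold everywhere, and $U_0\in C^{2m-2}(0,\infty)$. Continuity and integrability imply
\begin{subequations}\label{eq:ends}
\begin{align}
U_i(R)&=0\quad\text{for }i\leq2m-2,\\
U_i(0+)&=0\quad\text{for odd }i\leq2m-3 .
\end{align}
\end{subequations}
By \eqref{eq:nu}, the last function of the chain is given by
\begin{align}\label{eq:W}
W(r):=(-1)^mU_{2m-1}(r)=\nu(\Ball_r)+\int_{\Ball_r}(1-|y|^2)\dd y .
\end{align}
It is positive on $(0,1]$ and slightly beyond, and it vanishes for $r>R$. Hence $R>1$.

\emph{Step 2: the zeros of $U_0$ in $(0,R)$ can accumulate only at $R$.} On $(0,1]$, the function $U_{2m-2}$ is strictly monotone. By Rolle's theorem and \eqref{eq:chain}, $U_0$ has finitely many zeros there. Suppose that zeros accumulate at some $r_*\in[1,R)$. Then $U_0$ and its derivatives up to order $m-1$ vanish at $r_*$, so $\Psi\mathbf{1}_{\Ball_{r_*}}\in\mathcal{X}$. This truncation does not decrease $\mathcal{F}_Q$, whose integrand is nonpositive for $|y|\geq1$. That contradicts uniqueness.

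As $\nu$ vanishes where $\Psi>0$, its restriction to $\Ball_R$ is carried by the origin and by spheres whose radii can accumulate only at $R$. At each of these radii, $U_0$ attains its minimum value $0$, so $U_1$ vanishes there as well.

\emph{Step 3: infinitely many spheres carry mass.} Suppose that only $N<\infty$ spheres with radius in $(0,R)$ do. Then $U_0$ vanishes at these $N$ radii and at $R$. Rolle's theorem supplies $N$ further zeros of $U_1$, which thus has at least $2N$ distinct zeros in $(0,R)$.

We now move along \eqref{eq:chain}, using \eqref{eq:ends}. Passing from $U_{2j-1}$ to $U_{2j}$ gains one zero in $(0,R)$, because $U_{2j-1}$ vanishes at both endpoints. Passing from $U_{2j}$ to $U_{2j+1}$, for $j\le m-2$, loses none, because $U_{2j}(R)=0$. So $U_{2m-2}$ has at least $2N+m-1$ zeros in $(0,R)$, and one more at $R$. Between any two of them, $W/S$ has zero integral. By \eqref{eq:W}, $W$ is piecewise strictly monotone on $(0,R)$, so it takes both signs between them. Therefore $W$ changes sign at least $2N+m-1=2N+d$ times in $(0,R)$.

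On the other hand, $W$ is positive on $(0,1]$, and on $(1,R)$ it decreases except for at most $N$ upward jumps. It passes from negative to positive values at most $N$ times, and so changes sign at most $2N+1$ times. This forces $d\leq1$, a contradiction.

\emph{Step 4: the limiting sphere carries no mass.} By Steps 2 and 3, the zeros of $U_0$ accumulate at $R$ from the left. By Rolle's theorem, so do those of $U_{2m-2}$. Hence $W(R-)=0=W(R+)$, and \eqref{eq:W} gives $\nu(\partial\Ball_R)=0$.
\end{proof}

\subsection{Example}

Consider the von Mises target $\rb\propto\exp(\kappa\sum_{i=1}^d\cos x_i)$, with $\kappa>0$ and $x_i$ the coordinates of $x$. Then
\begin{align}
\Mh=d\gamma\kappa(1+L^{-2})^{m/2},\qquad h=\frac{\Mh}{d}\sum_{i=1}^d\cos x_i .
\end{align}
The only maximum is at the origin, and it is nondegenerate and isotropic with $q=\Mh/(2d)$.

For $d=1$, we recover the threshold $\Mh=\pi D\kappa(1+L^{-2})$ of the example in \cite{source}. By \eqref{eq:law}, \eqref{eq:scaling} and Theorem~\ref{th:1d},
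\begin{align}
E_\infty(M)\sim2^{5/4}\sqrt{\Lambda_1}\;\kappa(1+L^{-2})\,\rb(0)\Big(1-\frac{M}{\Mh}\Big)^{9/4},
\end{align}
where $2^{5/4}\sqrt{\Lambda_1}\approx1.336$. In the sense of Theorem~\ref{th:rigid}, optimal leaders vacate the interval $|x|<(10\,\delta/\Mh)^{1/2}$ and gather at its endpoints. This interval is $\sqrt5$ times as wide as the one on which the formal solution $(M-h)/2\pi$ is negative, to leading order.

For $d=2$, the threshold is $\Mh=4\pi D\kappa(1+L^{-2})^{3/2}$. The least error is asymptotically proportional to $(1-M/\Mh)^3$, and the limiting pattern has infinitely many rings around the mode of the target.

\section{Conclusions}

We determined the cost of operating the model of \cite{source} with too few leaders, for smooth, positive, non-uniform targets. No strategy achieves exact regulation below $\Mh$. For nondegenerate targets, however, the loss is only of order $\delta^{3(d+2)/4}$. The feed-forward scheme of \cite{source} attains this order and its leading constant when its reference is a sufficiently fine smoothing of $\mu^M$.

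Several questions remain open. ($i$) We fix $D$, $L$ and the target, and our constants are not claimed to be uniform in them. ($ii$) The followers form a continuum, so feedback on individual followers of a finite swarm is not covered. ($iii$) For $d\geq2$, we have no closed form for $\Lambda_d$ or for the radii $r_i$, and we have not described $\nu_Q$ for anisotropic $Q$. ($iv$) The spheres appear in the limit $\delta\to0$, and we do not know how many are resolved at a given deficit.

\appendices
\section{Proof of Lemma \ref{lem:B}}\label{app:B}

All the statements are unchanged when constants are added to $\psi$ and $\phi$. We may thus assume zero means, so that $\Vert\psi\Vert_{H^i}$ and $\Vert\nabla^i\psi\Vert_2$ are comparable. The norms $\Vert A\psi\Vert_2$ and $\Vert\psi\Vert_{H^m}$ are comparable too. This gives the upper bound in \eqref{eq:Bnorm}. Since $A\psi$ has zero mean, the lower bound follows from
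\[
\frac{\Vert A\psi\Vert_2^2}{\max\rb}\leq\int_\Omega\frac{(A\psi)^2}{\rb}=\langle A\psi,B\psi\rangle .
\]

Let $w=1/\rb$. The operator $A-\gamma|\nabla|^m$ is bounded from $H^{m-1}$ to $\mathcal{L}^2$, by inspection of its symbol. So is the commutator of $|\nabla|^m$ with multiplication by $w$, because
\[
\big||k|^m-|l|^m\big|\leq C(1+|k-l|)^m(1+|l|)^{m-1}
\]
and the Fourier coefficients of $w$ decay rapidly. Also, $|\int wA\psi|=|\langle Aw,\psi\rangle|\leq C\Vert\psi\Vert_2$. Together, these facts give
\[
\big\Vert B\psi-\gamma|\nabla|^m(w\psi)\big\Vert_2\leq C\Vert\nabla^{m-1}\psi\Vert_2 .
\]
By Parseval's identity,
\[
\langle|\nabla|^m(w\psi),|\nabla|^m(w\phi)\rangle=\int_\Omega\nabla^m(w\psi)\cdot\nabla^m(w\phi).
\]
By Leibniz's rule, $\Vert\nabla^m(w\psi)-w\nabla^m\psi\Vert_2\leq C\Vert\nabla^{m-1}\psi\Vert_2$. The last three relations prove \eqref{eq:freeze}.

Finally, the Lax--Milgram theorem gives a unique zero-mean solution of \eqref{eq:p}, with $\Vert p\Vert_{H^1}\leq C\Vert A\psi\Vert_{H^{-1}}\leq C\Vert\nabla^{m-1}\psi\Vert_2$. It lies in $H^2$ because $\Delta p=wA\psi-\nabla\log\rb\cdot\nabla p$ is in $\mathcal{L}^2$.

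\section{Compact support of $\Psi$}\label{app:support}

Let $I(r):=\int_{|y|>r}(|\nabla^m\Psi|^2+\Psi)$, which decreases to zero as $r\to\infty$. For $r\geq2$ and $0<\tau\leq1$, consider the shell $\mathcal{A}=\{r<|y|<r+\tau\}$ and put $I_{\mathcal{A}}=I(r)-I(r+\tau)$. Choose a smooth $\chi:\R^d\to[0,1]$ that equals $1$ for $|y|\leq r+\tau/3$, equals $0$ for $|y|\geq r+2\tau/3$, and satisfies $|\nabla^i\chi|\leq C\tau^{-i}$ for $i\le m$. The inequality $\mathcal{F}_Q(\chi\Psi)\leq\mathcal{F}_Q(\Psi)$ reads
\[
\int_{|y|>r}\!\big[|\nabla^m\Psi|^2+2(|y|^2-1)(1-\chi)\Psi\big]\leq\int_{\mathcal{A}}|\nabla^m(\chi\Psi)|^2 .
\]
The left side is at least $I(r+\tau)$. On the right, derivatives of $\chi$ occur only in the middle third of $\mathcal{A}$. Cover that third by balls of radius $\tau/3$ centered in it, with overlap bounded in terms of $d$. These balls lie in $\mathcal{A}$. Leibniz's rule and Lemma~\ref{lem:ball} then give
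\[
I(r+\tau)\leq C_0\big(I_{\mathcal{A}}+\tau^{-2m-d}I_{\mathcal{A}}^2\big),
\]
with $C_0$ depending only on $d$.

If $0<I(r)\leq1$, take $\tau=I(r)^{1/(2m+d)}$. Since $I_{\mathcal{A}}\le I(r)$, we get $I(r+\tau)\leq2C_0I_{\mathcal{A}}$, that is,
\[
I(r+\tau)\leq\frac{2C_0}{1+2C_0}\,I(r).
\]
Iterate this step from a large initial radius. Either $I$ reaches zero after finitely many steps, or both $I$ and the steps $\tau$ decrease geometrically. In both cases, $I$ vanishes at a finite radius.

\end{document}
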